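# The Worst-Case Cost of a Local Maximum in Ternary and Higher-Order Segmentation of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quick Adaptive Ternary Segmentation (QATS) decodes a hidden Markov model from the cumulative log-likelihoods of $n$ observations. It owes its speed to searching for local, rather than global, maxima of the likelihood of paths with two or three segments. For two segments, $O(\log n)$ probes of the cumulative sums always suffice. For three, a logarithmic bound is known only under a structural assumption on the data.

We determine the worst-case order in $n$ for every fixed number $c$ of segments. For any model with a fixed number of states and any data with finite cumulative sums, a deterministic procedure finds a local maximum with $O(\log^{c-1}n)$ probes. For a Gaussian model with $3c(c-1)$ states, every randomized procedure needs $\Omega(\log^{c-1}n)$ probes on some data. For $c=3$, the bound $\Omega(\log^2n)$ already holds for the symmetric chain with five states and multivariate Gaussian emissions, while $O(\log n)$ probes suffice for homogeneous two-state models with positive parameters. The lower bounds use constructed data, not typical samples from the model.

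## 1 Introduction

In a hidden Markov model (HMM), a Markov chain with $m\ge2$ states is seen through observations $y_1,\dots,y_n$, each drawn independently from a distribution selected by the current state. We take as known the initial probabilities $\pi_i$, the transition probabilities $p^{(k)}_{ij}$ from time $k$ to $k+1$, and the emission densities $f_i^{(k)}$. The model is *homogeneous* if these do not depend on $k$. We write $\ell{:}r$ for $\{\ell,\dots,r\}$. A path $\boldsymbol x\in(1{:}m)^n$ has likelihood

$$\Lambda(\boldsymbol x)=\pi_{x_1}f^{(1)}_{x_1}(y_1)\prod_{k=2}^n p^{(k-1)}_{x_{k-1}x_k}f^{(k)}_{x_k}(y_k),$$

and its *change points* are the indices $k$ with $x_{k-1}\ne x_k$.

Throughout, $c\in 2{:}n$ is a number of segments and $b:=c-1$. For $\boldsymbol k$ in $\mathcal K^c:=\{\boldsymbol k: 2\le k_1<\dots<k_b\le n\}$, let

$$\mathcal H^c(\boldsymbol k):=\max\{\log\Lambda(\boldsymbol x):\ \boldsymbol x\text{ has exactly the change points }k_1,\dots,k_b\}.$$

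Elements of $\mathcal K^c$ are *neighbors* if their $\ell^1$-distance is one. A *local maximum* of $\mathcal H^c$ is an element that has no neighbor with a strictly larger value.

The data are stored as the cumulative sums

$$R_i(k):=\sum_{t=1}^k\log f_i^{(t)}(y_t)+\sum_{t=1}^{k-1}\log p_{ii}^{(t)},$$

which we assume to be finite. Initial and off-diagonal transition probabilities may vanish. A *probe* at $k$ returns $R_1(k),\dots,R_m(k)$. One evaluation of $\mathcal H^c$ takes at most $c$ probes, by (1) below, so lower bounds on probes also bound evaluations. Running times count arithmetic operations and comparisons once the sums are stored. We ask how many probes are needed to find a local maximum of $\mathcal H^c$.

### 1.1 Optimistic search and QATS

Dynamic programming finds a global maximum of $\mathcal H^c$ in time $O(cm^2n)$ (Titsias et al., 2016). A local maximum of $\mathcal H^2$ is much cheaper. The optimistic search of Kovács et al. (2020), a relative of golden section search (Kiefer, 1953), finds one with $O(\log n)$ evaluations on any data.

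Mösching et al. (2023) build their decoder QATS on this saving. For two states and noiseless data, they show that local maxima of $\mathcal H^2$ can miss true change points, whereas those of $\mathcal H^2$ and $\mathcal H^3$ together contain all of them. QATS therefore also searches $\mathcal H^3$, by running optimistic search on the two coordinates in turn.

Their Lemma 2.2 shows that this alternation reaches a local maximum in $O(s^2\log n)$ evaluations if all local maxima along rows and columns lie on an $s\times s$ grid. For general data, QATS caps the number of alternations. The cost then stays logarithmic, but the output need not be a local maximum. The authors also mention using more than three segments, at an additional cost that they do not quantify.

### 1.2 Other search problems

For an arbitrary function on an $n\times n$ grid, divide and conquer finds a local maximum with $O(n)$ evaluations (Llewellyn et al., 1989), and randomization cannot lower the exponent (Sun and Yao, 2009). A polylogarithmic bound must therefore use the structure of the likelihood.

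Our lower bounds use *nested ordered search*, in which each comparison of a binary search is obtained by solving another search. Etessami et al. (2020) used this idea to prove an $\Omega(\log^2n)$ bound for Tarski fixed points in the plane; see also Phillips (2026). Deeper nestings appear in Liu and Wang (2026) and Chen et al. (2026). In dimension $d$, Zólomy (2026) obtains the exponent $2+\lfloor\log_3(d/2)\rfloor$. For Tarski's problem the exponent $d$ is not optimal once $d\ge3$ (Fearnley et al., 2022).

### 1.3 Our contribution

For $\mathcal H^c$, the optimal exponent equals the dimension: each additional segment costs one factor of $\log n$. We prove the following worst-case bounds.

| Segments | Model | Probes | Theorem |
|---|---|---|---|
| $3$ | any | $O(m\log^2n)$ | 2.4 |
| $3$ | symmetric chain, Gaussian emissions in $\mathbb R^m$, $m\ge5$ | $\Omega(\log^2n)$ | 3.1 |
| $3$ | homogeneous, $m=2$, positive parameters | $O(\log n)$ | 3.5 |
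| $c$ fixed | any, $m$ fixed | $O(\log^{c-1}n)$ | 2.4 |
| $c$ fixed | one Gaussian model with $m=3c(c-1)$ | $\Omega(\log^{c-1}n)$ | 3.3 |

The upper bounds are deterministic. The lower bounds allow randomization and hold even if the local maximum is known to be unique. Thus the grid assumption behind QATS can be removed for one extra logarithm, and with five states that logarithm is unavoidable. Moreover, no procedure for general models uses a number of probes polynomial in $c$, $m$ and $\log n$ (Corollary 3.4).

There are two ideas behind these results.

1) *An interval interacts with the rest of a path only through two states.* We can therefore search it for all boundary states at once and, unless it holds an entire best candidate, never return to it.

2) *A change point can record the outcome of a search.* A path can earn a reward for keeping one change point at a hidden position while the others look for the next such position. This fits $c-1$ levels of nested search into $c-1$ change points. The main work is to avoid creating any other local maximum.

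Section 2 presents the procedure. Section 3 states the lower bounds and the two-state result, and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2 Description of the procedure

### 2.1 Partial scores

For $i\ne j$, put $w_{ij}(k):=R_i(k-1)-R_j(k-1)+\log\bigl(p_{ij}^{(k-1)}/p_{jj}^{(k-1)}\bigr)$. Summing the log-likelihood over segments gives

$$\mathcal H^c(\boldsymbol k)=\max_{i_1\ne\cdots\ne i_c}\Bigl\{\log\pi_{i_1}+\sum_{u=1}^b w_{i_ui_{u+1}}(k_u)+R_{i_c}(n)\Bigr\},\tag{1}$$

where only consecutive states are required to differ.

In this section, *tuples* are strictly increasing. A *partial score* of order $a$ is a function of $a$-tuples of the form

$$F(\boldsymbol k)=\max_{i_1\ne\cdots\ne i_{a+1}}\Bigl\{\alpha(i_1)+\sum_{u=1}^a w_{i_ui_{u+1}}(k_u)+\beta(i_{a+1})\Bigr\}.$$

Here either $\alpha(i)=\log\pi_i$ for all $i$, or $\alpha$ is *pinned*, meaning that it is $0$ at one state and $-\infty$ at the others. Likewise, either $\beta(i)=R_i(n)$ for all $i$, or $\beta$ is pinned. For orders $a\in1{:}b$, we use the following families:

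- $\mathcal F_b$ contains only $\mathcal H^c$.
- $\mathcal F_{b-1}$ contains the $2m$ partial scores of order $b-1$ with exactly one pinned end.
- For $a\le b-2$, $\mathcal F_a$ contains the $m^2+2m$ partial scores of order $a$ with at least one pinned end.

For $F\in\mathcal F_a$ and a sorted set $Q$, a best tuple with entries in $Q$ is found in time $O(am^2|Q|)$. One scans $Q$ and keeps the best value for each current state and each number of change points used.

**Lemma 2.1.** *Let $F\in\mathcal F_a$, and cut an $a$-tuple $\boldsymbol k$ into consecutive nonempty groups $\boldsymbol k^1,\dots,\boldsymbol k^q$ of sizes $a_1,\dots,a_q$. There are $F_v\in\mathcal F_{a_v}$ such that*

$$F(\tilde{\boldsymbol k})\ge\sum_{v=1}^qF_v(\tilde{\boldsymbol k}^v)$$

*for every $a$-tuple $\tilde{\boldsymbol k}$ cut into groups of the same sizes, with equality for $\tilde{\boldsymbol k}=\boldsymbol k$.*

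*Proof.* Take a state sequence attaining $F(\boldsymbol k)$ and pin its states between consecutive groups. State sequences for the groups that respect these pins concatenate to a state sequence for $F$. This gives the inequality, and the chosen sequence gives equality. If $q\ge2$, a group of size $b-1$ occurs only when $a=b$ and $q=2$, and it then has exactly one pinned end. So $F_v\in\mathcal F_{a_v}$. ∎

### 2.2 Settled sets

For a subset $Q$ of an interval $I$, its *interior in $I$* is

$$Q^\circ:=\{k\in Q:\ \{k-1,k+1\}\cap I\subset Q\}.$$

**Definition 2.2.** The set $Q$ is *$a$-settled in $I$* if it contains the endpoints of $I$ and has the following property. For every $a'\in1{:}a$, every $F\in\mathcal F_{a'}$ and every $a'$-tuple $\boldsymbol k$ from $Q$, some $a'$-tuple $\tilde{\boldsymbol k}$ from $Q^\circ$ satisfies $F(\tilde{\boldsymbol k})\ge F(\boldsymbol k)$.

Suppose that $Q$ is $b$-settled in $2{:}n$ and has at least $b$ elements. A best tuple from $Q^\circ$ for $\mathcal H^c$ is then also a best tuple from $Q$. All its neighbors are tuples from $Q$, so it is a local maximum.

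### 2.3 Complete algorithm

The procedure below extends a set $P\subset I$ to an $a$-settled set. For each $F\in\mathcal F_a$, it keeps an *incumbent*, the best $a$-tuple it has considered so far.

> **Algorithm 1.** $\mathrm{Settle}(I,a,P)$
>
> If $a=0$ or $|I|\le2$, return $P$ together with the endpoints of $I$.
>
> Otherwise, declare $I$ active, set $Q\leftarrow\emptyset$, and start with no incumbents. While there is an active interval, perform the following round.
>
> 1. Split each active interval into two halves whose sizes differ by at most one. Let $C$ consist of $P$ and the entries of all incumbents.
> 2. For each half $J$, compute $Q_J\leftarrow\mathrm{Settle}(J,a-1,C\cap J)$.
> 3. For each $F\in\mathcal F_a$, find a best $a$-tuple, if there is any, among those contained in a single one of these sets $Q_J$. Make it the incumbent of $F$ if there is none yet or if it is strictly better.
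> 4. The new active intervals are the halves $J$ with $|J|>2$ that contain all entries of some incumbent. *Retire* every other half $J$ and add $Q_J$ to $Q$.
>
> Return $Q$.

**Lemma 2.3.** *$\mathrm{Settle}(I,a,P)$ returns a set that contains $P$ and is $a$-settled in $I$.*

The proof is in Appendix A. Given any starting point $\boldsymbol k^0\in\mathcal K^c$, the complete procedure computes $Q=\mathrm{Settle}(2{:}n,b,\{k_1^0,\dots,k_b^0\})$ and returns a best tuple from $Q^\circ$.

### 2.4 Computational complexity

Let $N_a(h)$ be the largest number of calls, the first one included, made by $\mathrm{Settle}(I,a,P)$ when $|I|\le2^{h+1}$. At most $|\mathcal F_a|$ intervals are active at a time, and the halves in round $d$ have at most $2^{h+1-d}$ points. Hence $N_0(h)=1$ and

$$N_a(h)\le1+2|\mathcal F_a|\sum_{g=0}^{h-1}N_{a-1}(g).$$

Since $|\mathcal F_a|\le2m^2$, induction gives $N_a(h)\le\sum_{j=0}^a(4m^2)^j\binom hj$. For $c=3$ we have $|\mathcal F_2|=1$ and $|\mathcal F_1|=2m$, so $N_2(h)\le1+2h(1+4mh)$.

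Take $h=\lfloor\log_2n\rfloor$. Every location used is an entry of $\boldsymbol k^0$ or an endpoint of the interval of some call. Each location needs one probe, and one more probe gives the values $R_i(n)$.

For fixed $c$ and $m$, all sets $P$ have bounded size. The size of $Q_J$, and the time to scan it, are thus at most proportional to the number of calls that produced it. The recursion has depth $b$, so the total time is $O(N_b(h))$.

For $c=3$, all $2m$ members of $\mathcal F_1$ can be evaluated at a location in time $O(m^2)$. There are $O(h^2)$ rounds with $a=1$, each involving $O(m)$ locations. There are at most $h$ rounds with $a=2$, each involving $O(mh)$ locations. We have proved the following.

**Theorem 2.4.** *For every HMM and all data with finite cumulative sums, the procedure returns a local maximum $\boldsymbol k^*$ of $\mathcal H^c$ with $\mathcal H^c(\boldsymbol k^*)\ge\mathcal H^c(\boldsymbol k^0)$. It uses at most*

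$$c+2\sum_{j=0}^{c-1}(4m^2)^j\binom{\lfloor\log_2n\rfloor}{j}$$

*probes. For fixed $c$ and $m$, it runs in time $O(\log^{c-1}n)$. For $c=3$ and any $m$, it uses $O(m\log^2n)$ probes and time $O(m^3\log^2n)$.*

The theorem also applies on a subinterval with a given preceding state, with the corresponding row of the transition matrix as initial distribution. QATS examines at most $2s-1$ intervals to produce $s$ segments (Mösching et al., 2023, Lemma 2.5). With Algorithm 1 as its ternary search, it therefore runs in time $O(sm^3\log^2n)$ and splits only at true local maxima.

## 3 Theoretical analysis

In the lower bounds, *Gaussian emissions* means that state $i$ emits from $\mathcal N(\boldsymbol e_i,I_m)$, where $\boldsymbol e_i$ is the $i$th unit vector of $\mathbb R^m$. Densities are taken with respect to Lebesgue measure.

Each bound exhibits a distribution on a finite set of data sequences. For a randomized adaptive procedure, $T$ denotes its number of probes and $\theta$ the probability that it returns a local maximum. Probabilities and expectations refer to this distribution and to the procedure's own randomness, so the bounds also hold in the worst case.

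### 3.1 Three segments

The *symmetric chain* with exit probability $p\in(0,1)$ has a uniform initial state, $p_{ii}=1-p$, and $p_{ij}=p/(m-1)$ for $i\ne j$. It is the hidden chain used in the simulations of Mösching et al. (2023).

**Theorem 3.1.** *Consider the symmetric chain with $m\ge5$ states, any $p\in(0,1)$, and Gaussian emissions. For every $n\ge82$, there is a distribution on data under which $\mathcal H^3$ always has a unique local maximum and every procedure satisfies*

$$\mathbb E T\ \ge\ \frac\theta8(\log_2n-6)^2-\frac12 .$$

The construction hides one position in each of about $\sqrt n$ blocks. These positions carry increasing rewards, up to an unknown last block. While $k_1$ collects one reward, $k_2$ is drawn to the next, and then $k_1$ catches up. Only the last reward gives a local maximum. To learn whether a block has a reward, one must first find its hidden position.

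With fixed tuning parameters, the ternary search of QATS (Mösching et al., 2023, Algorithm 4) makes $O(\log n)$ probes. Theorem 3.1 therefore has the following consequence.

**Corollary 3.2.** *On the data of Theorem 3.1, the ternary search of QATS with fixed tuning parameters returns a local maximum with probability $O(1/\log n)$. The same holds for any other procedure making $O(\log n)$ probes.*

### 3.2 Any number of segments

**Theorem 3.3.** *For every $c\ge2$ and $p\in(0,1)$, there is a homogeneous irreducible HMM with $m=3c(c-1)$ states, $p_{ii}=1-p$ and Gaussian emissions that has the following property. For every $n\ge20^{c-1}$, there is a distribution on data under which $\mathcal H^c$ always has a unique local maximum and every procedure satisfies*

$$\mathbb E T\ \ge\ \frac1{c-1}\left\{\theta\Bigl(\frac{\log_2n}{c-1}-4\Bigr)^{c-1}-1\right\}.$$

Together with Theorem 2.4, this gives the order $\Theta(\log^{c-1}n)$ for this model. The choice $n=256^{c-1}$ shows what happens when $c$ grows.

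**Corollary 3.4.** *For infinitely many $n$, there are $c=O(\log n)$ and an HMM with $O(\log^2n)$ states for which finding a local maximum of $\mathcal H^c$ with probability at least $1/2$ on all data requires $\Omega(n^{1/4}/\log n)$ expected probes in the worst case.*

### 3.3 Two states

The extra logarithm is absent for two states, the case in which QATS has been analyzed. Here the factor $s^2$ and the grid assumption can both be dropped.

**Theorem 3.5.** *For a homogeneous two-state HMM with positive initial and transition probabilities, and any data with finite cumulative sums, a local maximum of $\mathcal H^3$ can be found deterministically with $O(\log n)$ probes and time.*

## 4 Discussion

Our results concern the guarantee that optimistic search gives in one dimension, namely a local maximum for every input. Over all models, they settle the dependence of its cost on $n$ for each fixed number of segments. They are compatible with the running time proved for QATS, which does not promise a local maximum. They make no claim about statistical accuracy or about typical samples: the hard data contain isolated increments that exceed the others by a power of $n$.

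Several cases remain open. For $c=3$, we do not know the answer for three or four states, or for univariate Gaussian emissions. The transition matrix in Theorem 3.3 has zeros and its size grows with $c$, and the exponent for symmetric chains with $c\ge4$ may be smaller than $c-1$. We have also not determined the best dependence on $m$.

## Appendix A. Proof of Lemma 2.3

We use induction on $a$. The claim is clear if $a=0$. If $|I|\le2$, the output is $I$, which equals its interior.

Otherwise, the retired halves partition $I$ at termination, and $Q$ is the union of their sets $Q_J$. By induction, each $Q_J$ is $(a-1)$-settled in $J$. In particular, $Q$ contains the endpoints of all retired halves. So it contains those of $I$, and the interior of $Q_J$ in $J$ is contained in $Q^\circ$.

After each round, every point of $P$ and every entry of an incumbent lies in $Q$ or in an active interval. Indeed, if such a point lies in a half $J$ of that round, it belongs to $Q_J$, either through $C\cap J$ or as an entry of a new incumbent. Then $J$ stays active or $Q_J$ is added to $Q$. Thus, at termination, $P\subset Q$ and all incumbents are tuples from $Q$.

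Call a tuple from $Q$ *spread* if each retired half with more than two points contains at most $a-1$ of its entries. Let $a'\le a$ and $F\in\mathcal F_{a'}$, and let $\boldsymbol k$ be an $a'$-tuple from $Q$.

Suppose first that $\boldsymbol k$ is spread. Group its entries by retired half and apply Lemma 2.1. A group in a half with at most two points already lies in $Q^\circ$. Any other group has at most $a-1$ entries. It can therefore be replaced by a group of the same size from the interior of its $Q_J$ without lowering its score $F_v$. The result is a tuple $\tilde{\boldsymbol k}$ from $Q^\circ$ with $F(\tilde{\boldsymbol k})\ge F(\boldsymbol k)$.

Suppose now that $\boldsymbol k$ is not spread. Then $a'=a$ and $\boldsymbol k$ lies in a single $Q_J$, so it was considered in step 3. The final incumbent $\boldsymbol k^F$ of $F$ therefore satisfies $F(\boldsymbol k^F)\ge F(\boldsymbol k)$, and it suffices to show that $\boldsymbol k^F$ is spread.

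If it were not, it would lie in a half $J'$ with $|J'|>2$ that was retired in some round $d$. All halves of later rounds are disjoint from $J'$, so $\boldsymbol k^F$ was already the incumbent after step 3 of round $d$. Step 4 would then have kept $J'$ active, a contradiction. ∎

## Appendix B. Preparations for the lower bounds

### B.1 Nested ordered search

Fix integers $L\ge9$ and $b\ge0$, and put $\lambda_u:=L^{b-u}$. The *root* is the interval $0{:}(L^b-1)$. For $u\in0{:}b$, its partition into consecutive intervals of length $\lambda_u$ gives the *blocks of depth $u$*.

A block of depth less than $b$ has $L$ children, numbered $0,\dots,L-1$ from the left. One of them is *marked*. Its number is uniform on $3{:}(L-2)$, independently for all blocks. Following marked children from a block $B$ leads to a single point $\tau(B)$, its *target*. A block of depth $b$ is its own target. We write $\tau^*$ for the target of the root.

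A *query* at $t$ returns the largest block $B$ with $\tau(B)=t$. Unless $B$ is the root, it is unmarked, and the query also tells whether $B$ lies to the left or to the right of its marked sibling.

Product bounds for such problems are known (see Section 1.2). We need explicit constants and a linear dependence on the success probability, so we include a proof.

**Lemma B.1.** *Let $\kappa:=\log_2(L-4)-2$. The number $Z$ of queries made by any randomized adaptive strategy satisfies*

$$\mathbb E Z\ge\kappa^b\,\mathbb P(\tau^*\text{ is queried}).$$

*Proof.* By averaging, we may assume that the strategy is deterministic. The case $b=0$ is clear. For $b\ge1$, let $B_0,\dots,B_{L-1}$ be the children of the root, and let $B_\rho$ be the marked one.

Fix $r$, and condition on $\rho$ and on all marks inside the other children. Answers outside $B_r$ are then determined. Until $\tau(B_r)$ is queried, answers inside $B_r$ are those of an independent problem of depth $b-1$. By induction, the expected number of queries in $B_r$ is at least $\kappa^{b-1}\mathbb P(\tau(B_r)\text{ is queried})$. Summing over $r$ gives

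$$\mathbb EZ\ge\kappa^{b-1}\mathbb EN,$$

where $N$ is the number of distinct points $\tau(B_r)$ that are queried.

Now condition instead on all marks except $\rho$. A query at $\tau(B_r)$ compares $r$ with $\rho$, and no other answer depends on $\rho$. Suppose that $\tau^*$ is queried for exactly $q\ge1$ of the $L':=L-4$ possible values of $\rho$.

The run up to the first comparison does not depend on $\rho$, so $N\ge1$ for every value. At most $2^j-1$ values are found within the first $j$ comparisons, so the $i$th fastest successful value has $N\ge\log_2i$. With $\xi:=L'/q$, the sum of $N$ over all values of $\rho$ is therefore at least

$$L'-q+\log_2q!\ \ge\ q\bigl(\log_2L'+\xi-\log_2\xi-1-\log_2e\bigr)\ \ge\ q\kappa .$$

Here we used $q!\ge(q/e)^q$ and $\xi-\log_2\xi\ge0.9$. The bound $q\kappa$ is trivial for $q=0$. Hence $\mathbb EN\ge\kappa\,\mathbb P(\tau^*\text{ is queried})$. ∎

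### B.2 Gaussian data with prescribed sums

Gaussian log-densities share the term $-\|y\|^2/2$, whose cumulative sums could reveal hidden positions. The next lemma prevents this.

**Lemma B.2.** *Assume Gaussian emissions. For any finite collection of real arrays $S=(S_i(k))_{i\in1{:}m,\,k\in1{:}n}$, there is a single constant $C$ such that each array has data satisfying*

$$\sum_{t=1}^k\log f_i(y_t)=S_i(k)-Ck\qquad\text{for all }i,k.$$

*Proof.* Set $S_i(0)=0$. Choose $C_0$ with $\|\boldsymbol g\|^2/2\le C_0$ for all increment vectors $\boldsymbol g=(S_i(t)-S_i(t-1))_i$ in the collection. For $y=\boldsymbol g+\xi\boldsymbol 1$,

$$\log f_i(y)=g_i+\Bigl[\xi-\tfrac12\|\boldsymbol g+\xi\boldsymbol 1\|^2\Bigr]-\tfrac12-\tfrac m2\log2\pi .$$

The bracket is at least $-C_0$ at $\xi=0$ and tends to $-\infty$ as $\xi\to\infty$. Choose $\xi$ so that it equals $-C_0$. ∎

For such data, a probe at $k$ reveals exactly the column $(S_i(k))_i$. Up to an additive constant, a path with states $i_1,\dots,i_c$ and change points $\boldsymbol k$ has log-likelihood equal to its log-probability under the chain plus

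$$\sum_{u=1}^b\bigl\{S_{i_u}(k_u-1)-S_{i_{u+1}}(k_u-1)\bigr\}+S_{i_c}(n).\tag{2}$$

## Appendix C. Proof of Theorem 3.1

Take a nested search problem with $b=2$ and $L=\lfloor\sqrt{n-1}\rfloor\ge9$. With $B_r$ and $\rho$ as above, write $\tau_r:=\tau(B_r)$ and $\tau_{-1}:=0$. Then $\tau_{r+1}\ge\tau_r+3$, $\rho\le L-2$ and $\tau^*=\tau_\rho$.

For $-1\le r\le\rho$, call $\{\tau_r,\tau_r+1\}$ *ledge $r$*. For $t\in0{:}(n-2)$, define

$$\sigma(t):=\begin{cases}3n(r+2)+2(t-\tau_r)&\text{if $t$ is on ledge }r,\\-2nt&\text{if $t$ is on no ledge,}\end{cases}\qquad \nu(t):=\#\{r\ge0:\tau_r\le t\}.$$

For $0\le z_1<z_2\le n-2$, let $V:=\max(V_1,V_2,V_3)$, where

$$\begin{aligned}V_1(\boldsymbol z)&:=\sigma(z_1)-(z_2-z_1),\\V_2(\boldsymbol z)&:=\sigma(z_2)-(z_2-z_1),\\V_3(\boldsymbol z)&:=\sigma(z_1)+(z_2-z_1)-2n\{\nu(z_2)-\nu(z_1)\}.\end{aligned}$$

**Lemma C.1.** *The only local maximum of $V$ is $(\tau_\rho+1,\ \tau_{\rho+1}-1)$.*

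*Proof.* A local maximum $\boldsymbol z$ exists, and it is also a local maximum of each $V_j$ that attains $V(\boldsymbol z)$. If $t$ is on no ledge, then $t\ge1$ and

$$\sigma(t-1)\ge\sigma(t)+2n.\tag{3}$$

So if $z_1$ is on no ledge, decreasing it by one strictly increases both $V_1$ and $V_3$.

*Suppose that $V_3$ attains the maximum.* Then $z_1$ is on some ledge $r$. Since $z_2-z_1<n$, the inequality $V_3\ge V_1$ forces $\nu(z_2)=\nu(z_1)$, that is, $z_2<\tau_{r+1}$. On this range $V_3$ increases with $z_2$, so $z_2=\tau_{r+1}-1$. If $r<\rho$, then

$$V_2(z_1,z_2+1)>3n(r+3)-n\ge3n(r+2)+2+n>V_3(\boldsymbol z),$$

which is impossible. Hence $r=\rho$. If $z_1=\tau_\rho$, increasing $z_1$ is allowed and raises $V_3$ by one. So $\boldsymbol z$ is the stated point.

*Suppose that $V_1$ attains the maximum.* Then $z_1$ is on some ledge $r$, and $z_2=z_1+1$ because $V_1$ decreases with $z_2$. Thus $z_2\le\tau_r+2<\tau_{r+1}$ and $V_3(\boldsymbol z)=V_1(\boldsymbol z)+2$, a contradiction.

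*Suppose that $V_2$ attains the maximum.* Then $z_1=z_2-1$ because $V_2$ increases with $z_1$. If $z_2$ is on no ledge, (3) gives $V_1>V_2$. If $z_2$ is the first point of a ledge, increasing it raises $V_2$ by one. So $\boldsymbol z=(\tau_r,\tau_r+1)$ for some ledge $r$, and there $V_3=V_2$. The first case now gives $z_1=\tau_\rho+1$, contradicting $z_1=\tau_r$. ∎

We next realize $V$ as a likelihood. Put $M:=25n^2$ and, for $t\in0{:}(n-2)$,

$$\bigl(S_1,\dots,S_5\bigr)(t+1):=\bigl(-t,\ \ \sigma(t)-t,\ \ t-2n\nu(t),\ \ \sigma(t)+M,\ \ 0\bigr).$$

Let $(S_1,\dots,S_5)(n):=(0,0,0,M,M)$, and let $S_i:=S_1$ for $i>5$. Choose data by Lemma B.2, applied to the arrays of all possible markings.

All paths with three segments are equally probable under the symmetric chain. Expression (2) equals $M1_{[i_1=4]}+M1_{[i_3=5]}$ plus four terms of absolute value at most $3n^2$. Hence the best state sequence has the form $(4,j,5)$, with $j\notin\{4,5\}$. For $j\in1{:}3$, its value is $2M+V_j(k_1-2,k_2-2)$. It follows that

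$$\mathcal H^3(\boldsymbol k)=V(k_1-2,k_2-2)+\text{constant}.$$

By Lemma C.1, $\mathcal H^3$ has a unique local maximum, and its first coordinate is $\tau^*+3$.

A query at $t\in B_r$ compares $t$ with $\tau_r$. If they are equal, it also compares $r$ with $\rho$. So the queries at $t$ and $t-1$ determine $\sigma(t)$ and $\nu(t)$, where points outside the root need no query.

We can therefore simulate any procedure with two queries per probe, and make one final query at $k_1-3$ for its output $\boldsymbol k$. Lemma B.1 gives $2\mathbb ET+1\ge\theta\kappa^2$. Finally, $L-4\ge(L+1)/2\ge\sqrt n/2$, so $\kappa\ge\frac12\log_2n-3>0$. ∎

## Appendix D. Proof of Theorem 3.3

Take a nested search problem of depth $b=c-1$ with $L=\lfloor(n-b)^{1/b}\rfloor$. Since $(n-b)^{1/b}\ge n^{1/b}/2\ge10$, we have $L\ge10$ and $L-4\ge(L+1)/2\ge n^{1/b}/4$. Thus

$$\kappa\ge b^{-1}\log_2n-4>0.\tag{4}$$

The substitution $k_u=z_u+u+1$ preserves neighbors and identifies $\mathcal K^c$ with

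$$\mathcal Z:=\{\boldsymbol z:0\le z_1\le\dots\le z_b\le n-b-1\}.$$

The range of the coordinates contains the root. We first construct a function on $\mathcal Z$ whose values are words, ordered lexicographically, and then convert it into a likelihood.

### D.1 Anchors

For $u\in1{:}b$, the set $A_u$ of *anchors* consists of

- the first points of all blocks of depth $u-1$, and
- the targets of those blocks of depth $u$ that lie to the left of their marked sibling.

One query at $t$ determines which sets $A_u$ contain $t$, and whether $t=\tau^*$. For $u<b$, define the *gap*

$$g_u(t,t'):=\lfloor t'/\lambda_u\rfloor-\lceil t/\lambda_u\rceil .$$

It vanishes exactly when $t'$ lies in the first block of depth $u$ that starts at or after $t$.

**Lemma D.1.** *Let $t\in A_u$, and let $B$ be the block of depth $u-1$ containing $t$.*

*(i) We have $t<\tau(B)$. Moreover, $\lambda_u\lceil t/\lambda_u\rceil$ is the first point of a child of $B$ that is not to the right of the marked child.*

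*(ii) If $u<b$, $t'\in A_{u+1}$ and $t\le t'$, then $g_u(t,t')\ge0$.*

*Proof.* Child $0$ is never marked, so $t$ lies in a child of $B$ strictly to the left of the marked one. The point $\lambda_u\lceil t/\lambda_u\rceil$ starts this child or the next. This proves (i).

Part (ii) is clear if $\lambda_u$ divides $t$. Otherwise, $t$ is the target of its block of depth $u$. By (i), all points of $A_{u+1}$ in that block are smaller than $t$, so $t'$ lies in a later block. ∎

### D.2 Modes

For a sequence $t_1,\dots,t_u$, define the word of length $2u$

$$\Phi(t_1,\dots,t_u):=\bigl(0,\ t_1,\ -4g_1(t_1,t_2),\ t_2,\ \dots,\ -4g_{u-1}(t_{u-1},t_u),\ t_u\bigr).$$

For $u=0$ it is empty. The table lists $3b$ *modes*. A mode is *available* at $\boldsymbol z$ if its requirements hold.

| Mode | Requirements | Word |
|---|---|---|
| $\mathrm{retreat}_u$, $0\le u<b$ | $z_v\in A_v$ for $v\le u$ | $\bigl(\Phi(z_1,\dots,z_u),\ -2,\ -\sum_{v>u}z_v\bigr)$ |
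| $\mathrm{advance}_u$, $1\le u<b$ | $z_v\in A_v$ for $v\le u$ | $\bigl(\Phi(z_1,\dots,z_u),\ -1-4(\lceil z_b/\lambda_u\rceil-\lceil z_u/\lambda_u\rceil),\ z_b\bigr)$ |
| $\mathrm{gather}_u$, $1\le u\le b$ | $z_v\in A_v$ for $v<u$, and $z_b\in A_u$ | $\bigl(\Phi(z_1,\dots,z_{u-1},z_b),\ -3,\ \sum_{v=u}^{b-1}z_v\bigr)$ |
| $\mathrm{finish}$ | $z_b=\tau^*$ | $\bigl(1,\ \sum_{v<b}z_v\bigr)$ |

Informally, advancing carries the last coordinate to the next block, and gathering brings other coordinates to an anchor that it has found. Retreating recalls coordinates that have gone too far.

Pad all words with zeros to length $2b+2$. Let $W(\boldsymbol z)$ be the largest word among the available modes. It is well defined, because $\mathrm{retreat}_0$ is always available.

**Lemma D.2.** *The only local maximum of $W$ is $(\tau^*,\dots,\tau^*)$.*

*Proof.* A local maximum $\boldsymbol z$ exists. Let $\mu$ be a mode attaining $W(\boldsymbol z)$.

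If $\mu$ is $\mathrm{finish}$, then all coordinates equal $z_b=\tau^*$, since otherwise the last coordinate smaller than $z_b$ could be increased. We show that every other mode leads to a contradiction.

First, all gaps in the $\Phi$-part of the word of $\mu$ vanish. They are nonnegative by Lemma D.1(ii). If the $v$th gap were positive, $\mathrm{retreat}_v$ would be available. Its word would have the same first $2v$ letters, followed by $-2$ in place of a letter that is at most $-4$.

*Case $\mu=\mathrm{retreat}_u$.* Put $z_0:=0$. We have $z_u=z_{u+1}=\dots=z_b$, since otherwise the first coordinate larger than $z_u$ could be decreased. If $u=0$, then $z_b=0\in A_1$, so $\mathrm{gather}_1$ is available and starts with $0>-2$. If $u\ge1$, then $\mathrm{advance}_u$ is available and has the same $\Phi$-part, followed by $-1>-2$.

*Case $\mu=\mathrm{advance}_u$.* Comparison with $\mathrm{retreat}_u$ shows that $\lceil z_b/\lambda_u\rceil=\lceil z_u/\lambda_u\rceil=:j$. By Lemma D.1(i), $j\lambda_u$ is the first point of a block of depth $u$. If $z_b<j\lambda_u$, increasing $z_b$ improves the word. Otherwise $z_b=j\lambda_u\in A_{u+1}$ and $g_u(z_u,z_b)=0$. Then $\mathrm{gather}_{u+1}$ is available and has the same first $2u$ letters, followed by $0>-1$.

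*Case $\mu=\mathrm{gather}_u$ with $u<b$.* We have $z_u=\dots=z_b$, since otherwise the last coordinate smaller than $z_b$ could be increased. Then $\mathrm{retreat}_u$ is available and has the same $\Phi$-part, followed by $-2>-3$.

*Case $\mu=\mathrm{gather}_b$.* Now $z_v\in A_v$ for all $v$. Let $B^v$ be the block of depth $v$ containing $z_b$. We claim that:

(a) $z_v\in B^{v-1}$ for $1\le v\le b$;

(b) $B^v$ is not to the right of the marked child of $B^{v-1}$, for $1\le v<b$.

Claim (a) is trivial for $v=b$. If $z_{v+1}\in B^v$, then $g_v(z_v,z_{v+1})=0$ says that $B^v$ starts at $\lambda_v\lceil z_v/\lambda_v\rceil$. Lemma D.1(i) then gives both claims for $v$, and downward induction proves them for all $v$.

Put $t:=z_b+1$. By Lemma D.1(i), $t\le\tau(B^{b-1})$. So $t\in B^{b-1}$, and $\boldsymbol z':=(z_1,\dots,z_{b-1},t)$ is a neighbor of $\boldsymbol z$. If $t=\tau^*$, then $\mathrm{finish}$ gives $W(\boldsymbol z')>W(\boldsymbol z)$.

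Otherwise, the largest block with target $t$ is unmarked and has some depth $v\in1{:}b$. It is not to the right of its marked sibling: for $v<b$ this is (b), and for $v=b$ it follows from $t\le\tau(B^{b-1})$. Hence $t\in A_v$, and $\mathrm{gather}_v$ is available at $\boldsymbol z'$.

By (a), $t$ and $z_v$ lie in the same block of depth $v-1$. The word of $\mathrm{gather}_v$ at $\boldsymbol z'$ therefore shares its first $2v-1$ letters with $W(\boldsymbol z)$, and its next letter is $t>z_v$. Again $W(\boldsymbol z')>W(\boldsymbol z)$. ∎

### D.3 From words to likelihoods

The formulas in the table make sense on all of $\mathcal Z$. Every letter is an integer of absolute value at most $K:=4bn$, and it is a sum of known functions of single coordinates.

With $\Gamma:=2K+1$, give a word $\boldsymbol\omega$ the value $\sum_j\omega_j\Gamma^{2b+2-j}$. This map is strictly increasing for the lexicographic order, and its values have absolute value less than $\Gamma^{2b+2}/2$.

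Let $V_\mu(\boldsymbol z)$ be the value of the word of $\mu$, minus $\Gamma^{2b+2}$ for each violated requirement. Unavailable modes then score below all available ones, so $\max_\mu V_\mu$ has the same local maxima as $W$. Each requirement involves one coordinate, so

$$V_\mu(\boldsymbol z)=\sum_{v=1}^b\varphi_{\mu v}(z_v),$$

where a single query at $t$ determines all the values $\varphi_{\mu v}(t)$. Points outside the root need no query. Set $\varphi_{\mu v}:=0$ outside $0{:}(n-b-1)$.

The HMM has the $3b(b+1)$ states $(\mu,u)$, with $\mu$ a mode and $u\in0{:}b$. It starts uniformly on the states $(\mu,0)$ and leaves its current state with probability $p$. From $(\mu,u)$ with $u<b$ it moves to $(\mu,u+1)$. From $(\mu,b)$ it moves to a uniformly chosen $(\mu',0)$. This chain is irreducible and depends only on $c$ and $p$.

A path with $c$ segments has positive probability exactly when its states are $(\mu,0),\dots,(\mu,b)$ for some $\mu$, and all such paths are equally probable. Apply Lemma B.2 to the arrays

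$$S_{(\mu,u)}(k):=\sum_{v=u+1}^b\varphi_{\mu v}(k-v).$$

For the path belonging to $\mu$, expression (2) becomes $\sum_u\varphi_{\mu u}(k_u-1-u)=V_\mu(\boldsymbol z)$. Thus $\mathcal H^c=\max_\mu V_\mu+\text{constant}$. By Lemma D.2, its unique local maximum has first coordinate $\tau^*+2$.

Each probe can be answered with $b$ queries, and a correct output lets us query $\tau^*$ with one more. Lemma B.1 gives $b\,\mathbb ET+1\ge\theta\kappa^b$, and (4) completes the proof. ∎

## Appendix E. Proof of Theorem 3.5

We may assume $n\ge7$. The only state sequences in (1) are $(1,2,1)$ and $(2,1,2)$. By homogeneity and positivity, $\mathcal H^3=|U|+\text{constant}$, where

$$U(k_1,k_2):=D(k_2)-D(k_1)+\gamma,\qquad D(k):=\pm\{R_2(k-1)-R_1(k-1)\}.$$

The constant $\gamma$ is determined by the probe at $n$, and we choose the sign so that $\gamma\ge0$.

For $a=1$, the proof of Lemma 2.3 uses no property of the functions in $\mathcal F_1$. We may therefore run $\mathrm{Settle}$ with $\mathcal F_1=\{D,-D\}$, at a cost of $O(\log n)$ for a set $P$ of bounded size.

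Evaluate $D$ at $2,3,4,n-2,n-1,n$. Suppose first that these values are strictly decreasing. The neighbors of the pairs $(2,3)$, $(n-1,n)$ and $(2,n)$ are $(2,4)$, $(n-2,n)$, $(3,n)$ and $(2,n-1)$. At each of these four, $U$ lies between $U(2,n)$ and $\max\{U(2,3),U(n-1,n)\}$. So whichever of the three pairs has the largest $|U|$ is a local maximum.

Otherwise, we know indices $k<k'$ with $D(k)\le D(k')$, and bisection finds $t$ with $D(t)\le D(t+1)$. Use $\mathrm{Settle}$ to find

- a local minimum $k_1$ of $D$ on $2{:}t$ with $D(k_1)\le D(t)$, and
- a local maximum $k_2$ of $D$ on $(t+1){:}n$ with $D(k_2)\ge D(t+1)$.

Since $D(t)\le D(t+1)$, both remain local extrema on $2{:}n$. Hence $\boldsymbol k=(k_1,k_2)$ is a local maximum of $U$, and $U(\boldsymbol k)\ge\gamma$.

Run $\mathrm{Settle}$ once more on $2{:}n$, with $P$ consisting of $k_1$, $k_2$ and their adjacent points. This gives a set $Q$ and points $t^+,t^-\in Q^\circ$ that respectively maximize and minimize $D$ on $Q$. With $\delta:=D(t^+)-D(t^-)$, all pairs from $Q$ satisfy

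$$\gamma-\delta\le U\le\gamma+\delta .$$

If $U(\boldsymbol k)\ge\delta-\gamma$, then both $U$ and $-U$ are at most $U(\boldsymbol k)$ at the neighbors of $\boldsymbol k$, and we return $\boldsymbol k$.

Otherwise $\delta-\gamma>\gamma\ge0$, so $t^+\ne t^-$. If $t^-<t^+$, the pair $(t^-,t^+)$ attains the upper bound $\gamma+\delta$ on $|U|$ over pairs from $Q$, so it is a local maximum. If $t^+<t^-$, then $|U(t^+,t^-)|=\delta-\gamma$. Each neighbor keeps one of the two extreme points and therefore satisfies $\gamma-\delta\le U\le\gamma$. So $(t^+,t^-)$ is a local maximum. ∎

## References

Chen, X., Gao, R., Li, Y., Rubinstein, A. and Yannakakis, M. (2026). Tarski fixed points in quasi-FPT queries. arXiv:2610.07055.

Etessami, K., Papadimitriou, C., Rubinstein, A. and Yannakakis, M. (2020). Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS 2020*. arXiv:1909.03210.

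Fearnley, J., Pálvölgyi, D. and Savani, R. (2022). A faster algorithm for finding Tarski fixed points. *ACM Transactions on Algorithms* 18.

Kiefer, J. (1953). Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society* 4, 502–506.

Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2020). Optimistic search: Change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.

Liu, B. and Wang, Z. (2026). Dimension amplification for Tarski fixed-point query lower bounds. arXiv:2610.05644.

Llewellyn, D. C., Tovey, C. and Trick, M. (1989). Local optimization on graphs. *Discrete Applied Mathematics* 23, 157–178.

Mösching, A., Li, H. and Munk, A. (2023). Quick adaptive ternary segmentation: An efficient decoding procedure for hidden Markov models. arXiv:2305.18578.

Phillips, R. (2026). The quantum query complexity of finding a Tarski fixed point on the 2D grid. arXiv:2604.08223.

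Sun, X. and Yao, A. C.-C. (2009). On the quantum query complexity of local search in two and three dimensions. *Algorithmica* 55, 576–600.

Titsias, M. K., Holmes, C. C. and Yau, C. (2016). Statistical inference in hidden Markov models using $k$-segment constraints. *Journal of the American Statistical Association* 111, 200–215.

Zólomy, K. (2026). The six-dimensional Tarski problem is $\Omega(\log^3n)$-hard. arXiv:2610.21785.
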